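# Geometrical Limits on the Growth per Swing of Zero-Dynamics Attacks on Stable SISO Cone-Invariant Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a stable cone-invariant system with one actuator, any sensor from the dual cone that responds to the actuator rules out zero-dynamics attacks that grow as a real exponential. Attacks that oscillate while they grow can still be invisible at the output. We ask by what factor such an attack can grow from one swing to the next. We write $e^{\Gamma(\mathcal K)}$ for the supremum over all such systems on a cone $\mathcal K$, where the attacked state is not required to stay in $\mathcal K$.

For every symmetric cone of rank $r$, whatever its dimension, we prove $\Gamma\le 4r+5r^{1/3}$. For the cone of $r\times r$ positive semi-definite matrices this is asymptotically exact: $\Gamma=4r+O(r^{1/3})$. For an arbitrary proper cone, $\Gamma$ lies between a linear and a quadratic function of the size of the largest approximate orthant in the cone. This characterizes the families of cones on which one sensor gives a dimension-free guarantee.

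## 1. Introduction

A cyber-physical system is usually monitored through far fewer sensors than it has states. An intruder who controls an actuator and knows the model can exploit this by exciting a non-minimum phase zero. The state then diverges while the measurements look normal [2]. Such zero-dynamics attacks are commonly countered by changing the system or adding sensors [3], so it matters how much a single sensor can guarantee.

Chen, Wei, Chen, Sandberg, Johansson and Chen [1] studied this problem for systems that leave a cone invariant. These include positive systems, dynamic covariance systems and Lorentz cone-invariant systems. They showed that one suitably placed sensor removes every real nonnegative zero. They also described the oscillatory attacks generated by complex zeros, but set them aside by requiring the attacked state to remain in the cone forever. A monitor that sees only the output cannot check this requirement. Nor is it a physical constraint when the state is a deviation from an operating point.

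In this paper we ask what cone invariance guarantees against oscillatory attacks. By [1], a growing undetectable attack must change sign. *How much can it grow between two sign changes, and which feature of the cone sets the limit?*

The available tools answer this in terms of the state dimension $n$. The numerator of a stable positive system has nonnegative coefficients, so a classical theorem excludes zeros with $|\arg s|<\pi/(n-1)$; see [4], and [5] for the role of network topology. This argument already fails for $2\times2$ covariance equations (Section 7). Blaschke product estimates for rational functions [6], which also underlie the spectral bounds for quantum Markov processes in [7], apply to every cone. They allow a growth of $e^{2n+o(n)}$ per swing (Proposition 3.3).

For $r\times r$ covariance matrices that exponent is about $r^2$. For Lorentz cones, which certify external positivity for systems of arbitrary order [8], it is unbounded. For a plain Lyapunov equation, the impulse response is a sum of squares of $r$-term exponential sums, and classical estimates can be applied to each sum. That structure is lost once multiplicative noise is present. We know of no earlier bound in terms of the rank for general cone-invariant dynamics.

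Our contributions are organized as follows. Section 2 collects background. Section 3 defines the index $\Gamma(\mathcal K)$ and relates it to the decay of the transfer function along the real axis. Section 4 contains the main result, a resolvent inequality on symmetric cones that depends only on the rank. It gives $\Gamma\le4r+5r^{1/3}$, and we show that the constant $4$ is optimal. Section 5 applies this to multi-agent systems. Section 6 characterizes $\Gamma$ on arbitrary proper cones, up to a square. Section 7 gives an example, and Section 8 concludes.

## 2. Mathematical Preliminaries

### 2.1. Convex Cones

Throughout, $\mathcal K$ is a proper (closed, convex, pointed and solid) cone in an $n$-dimensional real inner product space, and $\mathcal K^*$ is its dual. We write $x\preceq x'$ if $x'-x\in\mathcal K$. The imaginary unit is $j$.

A cone is *symmetric* if it is the cone of squares of a Euclidean Jordan algebra. We denote the product by $\circ$, the unit by $\mathbf 1$ and the rank by $r$. We use the trace inner product, for which $\mathcal K^*=\mathcal K$. The three main cones of [1] are symmetric:

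| Cone | Dimension | Rank |
|---|---|---|
| Positive cone $\mathbb R^n_+$ | $n$ | $n$ |
| Positive semi-definite cone $\mathcal S^r_+$ | $r(r+1)/2$ | $r$ |
| Lorentz cone $\mathcal L^n_+$, $n\ge2$ | $n$ | $2$ |

Products of symmetric cones are symmetric, and their ranks add.

Let $L_zx=z\circ x$ and $P(z)=2L_z^2-L_{z\circ z}$. For matrices, $P(Z)X=ZXZ$. We use the following facts [10].

**Lemma 2.1.** *Let $\mathcal K$ be symmetric of rank $r$.*

1. *Every $z$ has a spectral decomposition $z=\sum_{i=1}^rz_if_i$, where the $f_i\in\mathcal K$ are orthogonal idempotents with sum $\mathbf 1$. It lies in $\mathcal K$ exactly when all $z_i\ge0$, and in $\operatorname{int}\mathcal K$ exactly when all $z_i>0$.*
2. *For every $z$, the map $P(z)$ is self-adjoint, $P(z)\mathcal K\subset\mathcal K$, and $P(z)f_i=z_i^2f_i$.*
3. *Every interior point is mapped to $\mathbf 1$ by a linear automorphism of $\mathcal K$.*

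### 2.2. Matrices

A matrix $A$ is *cross-positive*, written $A\in\varpi(\mathcal K)$, if $\langle \xi,Ax\rangle\ge0$ whenever $x\in\mathcal K$, $\xi\in\mathcal K^*$ and $\langle \xi,x\rangle=0$. This property is preserved by adding a real multiple of $I$, or a matrix that maps $\mathcal K$ into itself.

**Lemma 2.2** ([11]). *We have $A\in\varpi(\mathcal K)$ if and only if $e^{tA}\mathcal K\subset\mathcal K$ for all $t\ge0$. In that case the spectral abscissa of $A$ is an eigenvalue with an eigenvector in $\mathcal K$.*

Write $R(s)=(sI-A)^{-1}$. If $A\in\varpi(\mathcal K)$ is Hurwitz and $\sigma\ge0$, then $R(\sigma)=\int_0^\infty e^{-\sigma t}e^{tA}dt$ maps $\mathcal K$ into itself. Being invertible, it also maps $\operatorname{int}\mathcal K$ into itself.

### 2.3. Cone-Invariant Systems

Consider the single-input, single-output (SISO) system
$$
\dot x=Ax+b\,d(t),\qquad y=\langle c,x\rangle,\qquad A\in\varpi(\mathcal K),\quad b\in\mathcal K,\quad c\in\mathcal K^*, \tag{2.1}
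$$
where $d$ is the attack. Its impulse response is $g(t)=\langle c,e^{tA}b\rangle\ge0$, and its transfer function is $G(s)=\langle c,R(s)b\rangle$.

We call (2.1) *admissible* if $A$ is Hurwitz and $G\not\equiv0$. Then $G(\sigma)>0$ for all $\sigma\ge0$. The placements given in [1] for stable systems are all admissible.

For $\sigma>0$, let $\tau_\sigma$ be a random variable with density $g(t)e^{-\sigma t}/G(\sigma)$ on $[0,\infty)$. Then
$$
\mathbb E\,e^{-z\tau_\sigma}=G(\sigma+z)/G(\sigma),\qquad \operatorname{Re}z\ge-\sigma. \tag{2.2}
$$

## 3. Oscillatory Undetectable Attacks

Let $s_0=\sigma+j\omega$, with $\sigma>0$, be a zero of an admissible system. Necessarily $\omega\ne0$. For any $d_0\in\mathbb C$, the pair
$$
d(t)=\operatorname{Re}(d_0e^{s_0t}),\qquad x(t)=\operatorname{Re}\big(d_0e^{s_0t}R(s_0)b\big)
$$
solves (2.1) with $y\equiv0$. Adding it to a nominal trajectory leaves the output unchanged, so the attack is undetectable in the sense of [2]. Moreover,
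$$
d(t+\pi/|\omega|)=-e^{\pi\sigma/|\omega|}d(t).
$$

**Definition 3.1.** The *swing index* of $s_0$ is $\pi\sigma/|\omega|$. The index $\Gamma(\mathcal K)$ is the supremum of the swing indices of all open right half-plane zeros of all admissible systems over $\mathcal K$. It is $0$ if there are no such zeros.

Define $\theta$ by $\Gamma(\mathcal K)=\pi\cot\theta$. Then $|\arg s|<\theta$ is the largest sector of the right half-plane in which no admissible system has a zero. Linearly isomorphic cones have the same index.

Our first lemma turns a bound on the real axis into a bound on complex zeros.

**Lemma 3.2.** *Let (2.1) be admissible and let $\sigma+j\omega$ be a zero with $\sigma>0$.*

1. *If $G((1-p)\sigma)\le e^{\Delta}G(\sigma)$ for some $p\in(0,1)$, then $\pi\sigma/|\omega|<(\Delta+2)/p$.*
2. *If $m\ge1$ and $G((1-p)\sigma)\le\big(\frac{1+p}{1-p}\big)^mG(\sigma)$ for all $p\in(0,1)$, then $\pi\sigma/|\omega|<2m+\frac72m^{1/3}$.*

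*Proof.* (1) Note that $\Delta>0$, since $G$ decreases on $[0,\infty)$. Put $\eta=|\omega|/(p\sigma)$, and suppose to the contrary that $\eta\le\pi/(\Delta+2)$. We claim that
$$
\eta^{-1}\sin(\eta x)>1-e^{-x}\qquad\text{for all }x\le\Delta,\ x\ne0 .
$$
For $x<0$, the left side is at least $x$, and $x>1-e^{-x}$. For $0<x\le\Delta$, the inequality $\sin t\ge t(1-t/\pi)$ on $[0,\pi]$ gives
$$
\eta^{-1}\sin(\eta x)\ge x\Big(1-\frac{x}{x+2}\Big)=\frac{2x}{x+2}>1-e^{-x}.
$$
The last step is equivalent to $\tanh(x/2)<x/2$.

Now let $X=\Delta-p\sigma\tau_\sigma\le\Delta$. By (2.2), $\mathbb Ee^{-X}\le1$, so the claim yields $\mathbb E\sin(\eta X)>0$. On the other hand,
$$
\mathbb Ee^{j\eta X}=e^{j\eta\Delta}G(\sigma+j|\omega|)/G(\sigma)=0,
$$
which is a contradiction.

(2) Take $p^{-2}=1+m^{2/3}$ and $\Delta=m\log\frac{1+p}{1-p}$. The power series gives $\log\frac{1+p}{1-p}\le2p\big(1+\frac{p^2}{3(1-p^2)}\big)$. Hence
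$$
(\Delta+2)/p\le2m+\big(\tfrac23+2\sqrt2\big)m^{1/3}<2m+\tfrac72m^{1/3}. \qquad\square
$$

The classical Bernstein–Walsh argument now gives a bound that ignores the shape of the cone.

**Proposition 3.3.** *Every proper cone of dimension $n$ has $\Gamma(\mathcal K)\le2n+\frac72n^{1/3}$.*

*Proof.* Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$. The function
$$
G(s)\prod_{i=1}^n\frac{s-\lambda_i}{s-2\sigma+\bar\lambda_i}
$$
is analytic in $\operatorname{Re}s\le\sigma$ and vanishes at infinity. On the line $\operatorname{Re}s=\sigma$ its modulus is $|G(s)|\le G(\sigma)$. The maximum principle and $\operatorname{Re}\lambda_i<0$ give
$$
\frac{G((1-p)\sigma)}{G(\sigma)}\le\prod_{i=1}^n\frac{|(1+p)\sigma-\lambda_i|}{|(1-p)\sigma-\lambda_i|}\le\Big(\frac{1+p}{1-p}\Big)^n .
$$
Apply Lemma 3.2(2). $\square$

Our lower bounds rest on a converse to Lemma 3.2.

**Lemma 3.4.** *Every admissible system over $\mathcal K$ satisfies*
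$$
-\sigma G'(\sigma)/G(\sigma)\le\Gamma(\mathcal K)+3\qquad\text{for all }\sigma>0 .
$$

*Proof.* By continuity we may assume $c\in\operatorname{int}\mathcal K^*$. Write $\Gamma(\mathcal K)=\pi\cot\theta$ with $\theta\in(0,\pi/2]$. By Lemma 2.2, $Aw=\mu w$ for some $\mu<0$ and some nonzero $w\in\mathcal K$.

For each $t\ge0$, the system $(A,b+tw,c)$ is admissible, with transfer function $G(s)+t\langle c,w\rangle/(s-\mu)$. None of these functions vanishes in $|\arg s|<\theta$. Since $\langle c,w\rangle>0$, the function $h(s)=(s-\mu)G(s)$ omits $(-\infty,0]$ on that sector.

Therefore $\phi(z)=h(z^{2\theta/\pi})^{1/2}$ maps the open right half-plane into itself and is positive for $z>0$. The Schwarz–Pick lemma gives $z|\phi'(z)|\le\phi(z)$ for $z>0$. Equivalently, $\sigma|h'(\sigma)|/h(\sigma)\le\pi/\theta$. It follows that
$$
-\frac{\sigma G'(\sigma)}{G(\sigma)}=\frac{\sigma}{\sigma-\mu}-\frac{\sigma h'(\sigma)}{h(\sigma)}\le1+\frac\pi\theta .
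$$
Finally, $1/\theta-\cot\theta$ increases on $(0,\pi/2]$ to the value $2/\pi$, so $\pi/\theta\le\Gamma(\mathcal K)+2$. $\square$

## 4. Protection by One Sensor on Symmetric Cones

### 4.1. The Rank Bound

On a symmetric cone of rank $r$, the dimension $n$ in Proposition 3.3 can be replaced by $2r-1$.

**Theorem 4.1.** *Let $\mathcal K$ be symmetric of rank $r$, and let $A\in\varpi(\mathcal K)$ be Hurwitz. For all $b\in\mathcal K$, $\sigma>0$ and $p\in(0,1)$,*
$$
R\big((1-p)\sigma\big)b\preceq H_r(p)\,R(\sigma)b,\qquad H_r(p)=\frac{(1+p)^{2r-2}}{(1-p)^{2r-1}}. \tag{4.1}
$$
*Consequently, $\Gamma(\mathcal K)\le4r+5r^{1/3}$.*

The proof builds a supersolution with one term for each of the $r$ spectral values of a Lyapunov vector. The following lemma controls each term. It is an infinitesimal, Jordan-algebraic form of the inequalities of Choi [12] and Ando [13] for positive maps.

**Lemma 4.2.** *Let $\mathcal K$ be symmetric, let $B\in\varpi(\mathcal K)$, and let $w=\sum_iw_if_i\in\mathcal K$ be a spectral decomposition. Put $u_i=w_i/(1+w_i)$ and $u=\sum_iu_if_i$. Then*
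$$
Bu\preceq P(u)B\mathbf 1+P(\mathbf 1-u)Bw .
$$
*In particular, if $B\mathbf 1\preceq0$ and $Bw\preceq-w$, then $Bu\preceq-\sum_iu_i(1-u_i)f_i$.*

*Proof.* For real $t$ we have $P(u-t\mathbf 1)=P(u)-2tL_u+t^2I$. Also $(1+w_i)u_i=w_i$ and $(1+w_i)u_i^2=w_i-u_i$. Together these give
$$
P(u)+w_iP(\mathbf 1-u)-u_iI=(1+w_i)P(u-u_i\mathbf 1).
$$
Apply this identity to $Bf_i$ and sum over $i$:
$$
P(u)B\mathbf 1+P(\mathbf 1-u)Bw-Bu=\sum_i(1+w_i)P(u-u_i\mathbf 1)Bf_i .
$$

Fix $i$ and $\xi\in\mathcal K$, and put $\xi'=P(u-u_i\mathbf 1)\xi\in\mathcal K$. Since $P(u-u_i\mathbf 1)f_i=0$, we have $\langle\xi',f_i\rangle=0$. Cross-positivity gives
$$
\langle\xi,P(u-u_i\mathbf 1)Bf_i\rangle=\langle\xi',Bf_i\rangle\ge0 .
$$
By self-duality every term of the sum lies in $\mathcal K$, which proves the first claim. The second follows because $P(u)$ and $P(\mathbf 1-u)$ preserve the order and $(1-u_i)^2w_i=u_i(1-u_i)$. $\square$

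*Proof of Theorem 4.1.* By continuity we may assume $b\in\operatorname{int}\mathcal K$. After a change of coordinates by an automorphism of $\mathcal K$, we may also assume $R(\sigma)b=\mathbf 1$. Put $B=A/\sigma-I$ and $w=R(0)\mathbf 1\in\operatorname{int}\mathcal K$. Then
$$
B\in\varpi(\mathcal K),\qquad B\mathbf 1=-b/\sigma\preceq0,\qquad Bw\preceq-w .
$$

Write $w=\sum_iw_if_i$ with $0<w_1\le\dots\le w_r$, and let $a=(1+p)/(1-p)$. For $1\le k\le r-1$ define
$$
u^{(k)}=\sum_iu^{(k)}_if_i,\qquad u_i^{(k)}=\frac{w_i}{w_i+aw_k}.
$$
Lemma 4.2, applied to $w/(aw_k)$, gives
$$
(B+pI)u^{(k)}\preceq-\sum_i\psi\big(u_i^{(k)}\big)f_i,\qquad \psi(t)=t(1-p-t).
$$
All $u_i^{(k)}$ lie in $[0,1]$, and $u_i^{(k)}\le u_k^{(k)}=(1-p)/2$ for $i\le k$. Therefore
$$
\psi\big(u_i^{(k)}\big)\ge
\begin{cases}-p,&k<i,\\ (1-p)^2/4,&k=i,\\ 0,&k>i.\end{cases} \tag{4.2}
$$

Set $\gamma_k=(a^2-1)a^{2k-2}$. These weights satisfy
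$$
1+\sum_{k<i}\gamma_k=a^{2i-2},\qquad \gamma_i\,\frac{(1-p)^2}{4}=p\,a^{2i-2}. \tag{4.3}
$$
Define
$$
v=\mathbf 1+\sum_{k=1}^{r-1}\gamma_ku^{(k)}+\frac{p\,a^{2r-2}}{1-p}\,\frac{w}{w_r}.
$$
Then $(B+pI)v\preceq-b/\sigma+\sum_i\rho_if_i$, where
$$
\rho_i=p-\sum_{k=1}^{r-1}\gamma_k\psi\big(u_i^{(k)}\big)-p\,a^{2r-2}\frac{w_i}{w_r}.
$$

We check that $\rho_i\le0$. By (4.2) and (4.3), the leading $p$ and the terms with $k<i$ contribute at most $pa^{2i-2}$ in total. If $i<r$, the term with $k=i$ contributes exactly $-pa^{2i-2}$. If $i=r$, the last term does. All remaining contributions are nonpositive.

Hence $(B+pI)v\preceq-b/\sigma$, that is, $\big((1-p)\sigma I-A\big)v\succeq b$. Apply the order-preserving map $R((1-p)\sigma)$, and use $u^{(k)}\preceq\mathbf 1$ and $w\preceq w_r\mathbf 1$:
$$
R((1-p)\sigma)b\preceq v\preceq\frac{a^{2r-2}}{1-p}\,\mathbf 1=H_r(p)R(\sigma)b .
$$
This proves (4.1).

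Finally, pair (4.1) with $c$ and note that $H_r(p)\le a^{2r-1}$. Lemma 3.2(2) with $m=2r-1$ gives the bound on $\Gamma(\mathcal K)$, since $\frac72\cdot2^{1/3}<5$. $\square$

**Corollary 4.3.** *For every $n\ge2$, $\Gamma(\mathcal L^n_+)<10$. The same holds for every ellipsoidal cone.*

*Proof.* We have $H_2(1/2)=18$, so Lemma 3.2(1) gives $\Gamma\le2(2+\log18)<10$. Ellipsoidal cones are linearly isomorphic to Lorentz cones. $\square$

### 4.2. Dynamic Covariance Systems

The constant $4$ in Theorem 4.1 is optimal. It remains so under the assumptions that [1] makes for covariance systems: the actuator and the sensor are diagonal coordinates, and $A$ is *irreducible*, meaning that it has no eigenvector on the boundary of the cone.

**Theorem 4.4.** *For $r\ge2$,*
$$
4r-13r^{1/3}\le\Gamma(\mathcal S^r_+)\le4r+5r^{1/3}.
$$
*For $r\ge3$, the supremum defining $\Gamma(\mathcal S^r_+)$ is unchanged if $A$ is required to be irreducible and $b,c\in\{e_1e_1^\top,\dots,e_re_r^\top\}$.*

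We use the Finsler–Calabi theorem [14]: if $r\ge3$ and two real quadratic forms on $\mathbb R^r$ have no positive definite linear combination, then they vanish at a common nonzero vector.

*Proof.* The upper bound is Theorem 4.1. For the lower bound, let $S$ be the $r\times r$ lower shift matrix. For $\varepsilon>0$ and nonzero $z\in\mathbb R^r$, take
$$
A(X)=SX+XS^\top-\varepsilon X,\qquad b=e_1e_1^\top,\qquad c=zz^\top .
$$
This system is admissible, with $g(t)=e^{-\varepsilon t}q(t)^2$. Here $q(t)=z^\top e^{tS}e_1$ is an arbitrary nonzero real polynomial of degree less than $r$. Apply Lemma 3.4 at $\sigma=1$ and let $\varepsilon\to0$:
$$
\Gamma(\mathcal S^r_+)+3\ge\max_q\frac{\int_0^\infty t\,q(t)^2e^{-t}dt}{\int_0^\infty q(t)^2e^{-t}dt}. \tag{4.4}
$$

Expand $q$ in the orthonormal Laguerre polynomials with positive leading coefficients, indexed by $0\le k<r$. By their three-term recurrence, the right side of (4.4) is the largest eigenvalue of the symmetric tridiagonal matrix with $(k,k)$ entry $2k+1$ and $(k,k+1)$ entry $k+1$.

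The trailing $l\times l$ block of this matrix dominates $(r-l)\operatorname{tridiag}(1,2,1)$ entrywise. The largest eigenvalue is therefore at least
$$
(r-l)\Big(2+2\cos\frac{\pi}{l+1}\Big)\ge4r-4l-\frac{\pi^2r}{(l+1)^2}.
$$
With $l=\lfloor2r^{1/3}\rfloor\le r$, this is at least $4r-10.5\,r^{1/3}$. Since $3\le2.5\,r^{1/3}$, the lower bound follows.

For the last assertion, take any admissible system with a zero $s_0$ in the open right half-plane. Put $A_\delta(X)=A(X)+\delta(\operatorname{tr}X)I$, with resolvent $R_\delta$. For small $\delta>0$, the map $A_\delta$ is Hurwitz and cross-positive. By Hurwitz's theorem, the perturbed system has a zero $s_\delta$ that tends to $s_0$ as $\delta\to0$. For nonzero $X\succeq0$,
$$
R_\delta(0)X=R(0)X+\delta\operatorname{tr}\big(R_\delta(0)X\big)R(0)I
$$
is positive definite. Hence $A_\delta$ is irreducible, and it forms an admissible system with every nonzero pair $b,c\in\mathcal S^r_+$.

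Let $Z=R_\delta(s_\delta)b$. Since $\operatorname{tr}(cZ)=0$, no real combination of $\operatorname{Re}Z$ and $\operatorname{Im}Z$ is positive definite. Thus $z^\top Zz=0$ for some real $z\ne0$, and replacing $c$ by $zz^\top$ keeps the zero $s_\delta$. The same argument for the adjoint system replaces $b$ by some $vv^\top\ne0$.

Finally, a change of coordinates $X\mapsto TXT^\top$ sends $(v,z)$ to $(Tv,T^{-\top}z)$. We can choose $T$ so that these vectors are multiples of $e_1,e_1$ if $z^\top v\ne0$, and of $e_1,e_2$ otherwise. Rescaling $b$ and $c$ does not move the zero. $\square$

### 4.3. General Attack Signals and Transients

Inequality (4.1) also gives a detection margin for signals of arbitrary shape.

**Corollary 4.5.** *Let (2.1) be admissible over a symmetric cone of rank $r$. Let $\sigma>0$, $\varepsilon\in(0,1]$, $p\in(0,1)$ and*
$$
t\ge T\ge\frac{1}{p\sigma}\log\frac{4H_r(p)}{\varepsilon}.
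$$
*Suppose that an integrable attack satisfies $d(u)\ge-e^{\sigma u}$ on $[0,t]$ and $d(u)\ge\varepsilon e^{\sigma u}$ on $[t-T,t]$. Then its contribution to $y(t)$ is at least $\frac\varepsilon2G(\sigma)e^{\sigma t}$.*

*Proof.* By (2.2), (4.1) and Markov's inequality,
$$
\beta:=\Pr(\tau_\sigma>T)\le H_r(p)e^{-p\sigma T}\le\varepsilon/4 .
$$
Therefore
$$
\int_0^tg(u)\,d(t-u)\,du\ge\big(\varepsilon(1-\beta)-\beta\big)G(\sigma)e^{\sigma t}\ge\tfrac\varepsilon2G(\sigma)e^{\sigma t}. \qquad\square
$$

For fixed $\varepsilon$, with $p$ chosen as in Lemma 3.2(2), the required value of $\sigma T$ is again $4r+O(r^{1/3})$.

**Corollary 4.6.** *Let $\mathcal K$ be symmetric of rank $r$, and let $B\in\varpi(\mathcal K)$ have spectral abscissa $-\gamma<0$. If $x\in\mathcal K$ and $Bx\preceq0$, then*
$$
\int_0^\infty e^{tB}x\,dt\preceq\frac{4r-3}{\gamma}\,x .
$$

*Proof.* For $0<\sigma<\gamma$, take $A=B+\sigma I$ and $b=-Bx$, so that $R(\sigma)b=x$. Both sides of (4.1) agree at $p=0$. Differentiating there gives $\sigma R(\sigma)x\preceq(4r-3)x$. Since $R(\sigma)=-B^{-1}$, the claim follows as $\sigma\to\gamma$. $\square$

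For example, take $x=I$ in the cone of complex positive semi-definite matrices. Then an absorbing quantum Markov semigroup on $\mathbb C^r$ with decay rate $\gamma$ has mean lifetime at most $(4r-3)/\gamma$ from every state. Purely spectral estimates, such as those of [7], involve up to $r^2$ eigenvalues.

### 4.4. Marginally Stable Cone-Invariant Systems

Suppose that $G\not\equiv0$ and that $A$ merely has no eigenvalue in the open right half-plane. Then $A-\varepsilon I$ is Hurwitz for every $\varepsilon>0$, and the zeros shift by $-\varepsilon$. Letting $\varepsilon\to0$ shows that every open right half-plane zero still has swing index at most $\Gamma(\mathcal K)$.

## 5. Multi-Agent Systems

In this section we assume that $G\not\equiv0$ and that the overall system has no eigenvalue in the open right half-plane.

### 5.1. Agents of Arbitrary Order

Consider $N$ agents
$$
\dot x_i=A_ix_i+b_iu_i,\qquad y_i=\langle c_i,x_i\rangle,\qquad u_i=\sum_{k\ne i}a_{ik}y_k,\qquad a_{ik}\ge0 .
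$$
Any local feedback is included in $A_i$, and each triple $(A_i,b_i,c_i)$ is cone-invariant over an ellipsoidal cone. The attack is added to one input $u_i$, and the sensor reads one output $y_k$.

**Corollary 5.1.** *Every open right half-plane zero of this network has swing index at most $8N+7N^{1/3}$, whatever the digraph, the weights and the orders of the agents.*

*Proof.* The product of the agents' cones is isomorphic to a symmetric cone of rank $2N$. The block diagonal part of the network matrix is cross-positive on it, and the coupling maps it into itself. Apply Theorem 4.1 and Section 4.4. $\square$

Linear growth in $N$ cannot be avoided. For $N\ge5$, take $A_i=-\varepsilon I$ and $\langle c_i,b_i\rangle=1$. Use a directed path from agent $1$ to agent $N$ together with a direct link, all with unit weights. Then $G(s)=(s+\varepsilon)^{-N}+(s+\varepsilon)^{-2}$. Its largest swing index tends to $\pi\cot\frac{\pi}{N-2}\sim N$ as $\varepsilon\to0$.

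### 5.2. Agents with Noisy Links

Consider $N$ scalar agents with Laplacian $L$ and multiplicative link noise,
$$
dx=-Lx\,dt+\sum_kE_kx\,dW_k,
$$
where the $W_k$ are independent Wiener processes. An attacker modulates the intensity of an additive noise at node $i$ about its nominal value, and a sensor reads the second moment of node $l$. The deviation of the second-moment matrix from its nominal trajectory obeys
$$
\dot X=-LX-XL^\top+\sum_kE_kXE_k^\top+e_ie_i^\top d,\qquad y=X_{ll}. \tag{5.1}
$$
This system has $N(N+1)/2$ states and is cone-invariant over $\mathcal S^N_+$. Theorem 4.1 and Section 4.4 give the following.

**Corollary 5.2.** *Every open right half-plane zero of (5.1) has swing index at most $4N+5N^{1/3}$.*

## 6. Further Discussion on General Cones

A general cone has no Jordan rank. The following geometric quantity takes its place.

**Definition 6.1.** An *approximate orthant* of size $k$ in $\mathcal K$ consists of $x_1,\dots,x_k\in\mathcal K$ and $\xi_1,\dots,\xi_k\in\mathcal K^*$ such that
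$$
\langle\xi_i,x_i\rangle=1,\qquad\langle\xi_i,x_l\rangle\le10^{-|i-l|}\quad\text{for all }i,l .
$$
Let $\kappa(\mathcal K)$ be the largest such size.

The matrix $[\langle\xi_i,x_l\rangle]$ is strictly diagonally dominant, hence nonsingular. So $1\le\kappa(\mathcal K)\le n$.

**Theorem 6.2.** *For every proper cone, with $\kappa=\kappa(\mathcal K)$,*
$$
\tfrac12(\kappa-7)\le\Gamma(\mathcal K)\le(7\kappa+6)^2 .
$$
*Hence $\Gamma$ is bounded on a family of proper cones if and only if the family does not contain arbitrarily large approximate orthants.*

For the upper bound, we show that a large index forces a sharply peaked response, whose time shifts form an approximate orthant. The use of time shifts is borrowed from the dimension bound of Yang and Renner for quantum clocks [9].

*Proof. Lower bound.* Take an approximate orthant of size $\kappa$. Let $M=[\langle\xi_i,x_l\rangle]$, and let $S$ be the $\kappa\times\kappa$ lower shift. Define
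$$
\Phi x=\sum_{i<\kappa}\langle\xi_i,x\rangle x_{i+1},\qquad A=\Phi-\tfrac12I,\qquad b=x_1,\qquad c=\xi_\kappa .
$$
Then $A\in\varpi(\mathcal K)$. The nonzero eigenvalues of $\Phi$ are those of $SM$, and $\langle c,\Phi^mb\rangle=[M(SM)^m]_{\kappa1}$.

Let $D=\operatorname{diag}(4^i)$. In the induced $\ell_1$ norm,
$$
\|D^{\pm1}MD^{\mp1}\|\le\sum_{l\in\mathbb Z}4^l10^{-|l|}<1.7,\qquad\|D^{\pm1}SD^{\mp1}\|\le4^{\pm1}.
$$
The lower signs show that the spectral radius of $\Phi$ is less than $1/2$, so $A$ is Hurwitz. The upper signs give
$$
[M(SM)^m]_{\kappa1}\le1.7\cdot6.8^m\,4^{1-\kappa}.
$$

For $\sigma\ge0$ we have $G(\sigma)=\sum_{m\ge0}(\sigma+\frac12)^{-m-1}[M(SM)^m]_{\kappa1}$. Summing the geometric series gives $G(8)\le4^{1-\kappa}$. Since $M\ge I$ entrywise, the term $m=\kappa-1$ gives $G(1/2)\ge1$. Integrating Lemma 3.4 over $[1/2,8]$ yields $4^{\kappa-1}\le16^{\Gamma(\mathcal K)+3}$, which is the lower bound.

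*Upper bound.* Fix an admissible system and put
$$
\Delta(p)=\sup_{\sigma>0}\log\frac{G((1-p)\sigma)}{G(\sigma)},\qquad0\le p<1 .
$$
The rational function $\sigma G'(\sigma)/G(\sigma)$ is bounded on $(0,\infty)$. So $\Delta(p)$ is finite and Lipschitz in $\log(1-p)$. Since $G$ is strictly proper, letting $\sigma\to\infty$ shows that $\Delta(p)\ge-\log(1-p)$.

We can therefore fix $p\in(0,1)$ with $p(\Delta+1)=1$, where $\Delta=\Delta(p)$. By Lemma 3.2(1), every swing index of the system is less than $(\Delta+1)(\Delta+2)$. It remains to prove that $\Delta<7\kappa+4$.

By the definition of $\Delta$, there is a $\sigma>0$ with $G(\sigma/(1-p))\le e^{1-\Delta}G(\sigma)$. Put $T=p\sigma\tau_\sigma$ and $t_0=(1-p)\Delta$, so that $\Delta-t_0=p\Delta<1$. By (2.2) and Jensen's inequality,
$$
\mathbb Ee^{T}\le e^\Delta,\qquad\mathbb Ee^{-T}\le\big(\mathbb Ee^{-T/(1-p)}\big)^{1-p}\le e^{(1-\Delta)(1-p)} .
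$$
Hence $\mathbb Ee^{\pm(T-t_0)}\le e$. For each sign and all $v\ge0$, Markov's inequality gives
$$
\Pr\big(\pm(T-t_0)\ge v\big)\le e^{1-v}.
$$

Let $F(u)=\Pr(u\le T\le u+6)$ and $u_0=t_0-3$. Then
$$
F(u_0)\ge1-2e^{-2}>0.7,\qquad F(u_0+7l)\le e^{4-7|l|}\le0.7\cdot10^{-|l|}\quad(l\in\mathbb Z,\ l\ne0). \tag{6.1}
$$
For $u\ge0$ we have $F(u)=\langle\tilde c,e^{uB}\tilde b\rangle$, where
$$
B=\frac{A-\sigma I}{p\sigma}\in\varpi(\mathcal K),\qquad\tilde b=\int_0^6e^{tB}b\,dt\in\mathcal K,\qquad\tilde c=\frac{c}{p\sigma G(\sigma)}\in\mathcal K^* .
$$

Suppose that $u_0\ge7\kappa$. For $i=0,\dots,\kappa$ define
$$
x_i=e^{7iB}\tilde b\in\mathcal K,\qquad\xi_i=e^{(u_0-7i)B^\top}\tilde c/F(u_0)\in\mathcal K^* .
$$
Then $\langle\xi_i,x_l\rangle=F(u_0+7(l-i))/F(u_0)$. By (6.1), these vectors form an approximate orthant of size $\kappa+1$, which is impossible. So $u_0<7\kappa$, and $\Delta<t_0+1<7\kappa+4$. $\square$

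The quantity $\kappa$ is controlled by the barrier parameter of interior-point theory.

**Corollary 6.3.** *If a proper cone has a self-concordant barrier with parameter $\nu$, then $\kappa\le11\nu/9$ and $\Gamma\le(9\nu+6)^2$.*

*Proof.* We use [15, Theorem 4.3.1], which for cones reads as follows. Let $\bar x\in\operatorname{int}\mathcal K$, $x_i\in\mathcal K$ and $\alpha_i,\beta_i>0$. If $\bar x-\beta_ix_i\notin\operatorname{int}\mathcal K$ for all $i$ and $\bar x-\sum_i\alpha_ix_i\in\mathcal K$, then $\nu\ge\sum_i\alpha_i/\beta_i$.

Given an approximate orthant of size $\kappa$, take $\bar x=\sum_ix_i+\delta z$ with $z\in\operatorname{int}\mathcal K$ and $\delta>0$. Take $\alpha_i=1$ and $\beta_i=\langle\xi_i,\bar x\rangle\le11/9+O(\delta)$. The hypotheses hold because $\langle\xi_i,\bar x-\beta_ix_i\rangle=0$. Let $\delta\to0$ and apply Theorem 6.2. $\square$

**Corollary 6.4.** *For fixed $q\in[1,\infty]$, let $\mathcal K_q^n=\{(t,u)\in\mathbb R\times\mathbb R^{n-1}:\|u\|_q\le t\}$. Then $\sup_n\Gamma(\mathcal K^n_q)<\infty$ if and only if $1<q<\infty$.*

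*Proof.* For $q=\infty$, the vectors $x_i=(1,\sum_{l\ne i}e_l)$ and $\xi_i=(1,-e_i)$ satisfy $\langle\xi_i,x_l\rangle=\delta_{il}$. So $\kappa\ge n-1$. The case $q=1$ follows because $\kappa(\mathcal K)=\kappa(\mathcal K^*)$.

Now let $1<q<\infty$, with conjugate exponent $q'$. We use the Mazur maps $\hat u_i=\operatorname{sgn}(u_i)|u_i|^{q/2}$ and $\hat v_i=\operatorname{sgn}(v_i)|v_i|^{q'/2}$.

Young's deficit $\hat u_i^2/q+\hat v_i^2/q'-u_iv_i$ is continuous and homogeneous of degree two in $(\hat u_i,\hat v_i)$. It is positive off the diagonal. At $\pm(1,1)$ it vanishes together with its gradient, and its second derivative in $\hat u_i$ is $4/(qq')>0$. By compactness it is comparable to $(\hat u_i-\hat v_i)^2$, with constants depending only on $q$.

Summing over $i$ shows that, for $\|u\|_q\le1$ and $\|v\|_{q'}\le1$, the quantity $1-u^\top v$ is comparable to
$$
(1-\|\hat u\|_2^2)+(1-\|\hat v\|_2^2)+\|\hat u-\hat v\|_2^2=2(1-\hat u^\top\hat v).
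$$
Thus the maps $t(1,u)\mapsto t(1,\hat u)$ and $t(1,-v)\mapsto t(1,-\hat v)$ send $\mathcal K^n_q$ and its dual into $\mathcal L^n_+$. They change each pairing by a factor in $[C_q^{-1},C_q]$, where $C_q$ does not depend on $n$.

Choose an integer $m$ with $10^{m-1}\ge C_q^2$. Map an approximate orthant of $\mathcal K^n_q$ in this way, keep every $m$th pair, and rescale the dual vectors. The result is an approximate orthant of $\mathcal L^n_+$. The Lorentz cone has a barrier with $\nu=2$, so $\kappa(\mathcal L^n_+)\le2$ by Corollary 6.3. Hence $\kappa(\mathcal K^n_q)\le2m$, and Theorem 6.2 applies. $\square$

## 7. Example

Consider the $2\times2$ covariance system
$$
\dot X=MX+XM^\top-\varepsilon X+e_1e_1^\top d,\qquad y=X_{11},\qquad M=\begin{bmatrix}-1&1\\-1&1\end{bmatrix},
$$
with $0<\varepsilon<1$. The sensor sits on the attacked coordinate. Since $M^2=0$, we have $g(t)=e^{-\varepsilon t}(1-t)^2$ and
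$$
G(s)=\frac{(s+\varepsilon)^2-2(s+\varepsilon)+2}{(s+\varepsilon)^3}.
$$

There is no real zero, so the defense is successful in the sense of [1]. The complex zeros $1-\varepsilon\pm j$ nevertheless give the undetectable attack $d(t)=e^{(1-\varepsilon)t}\cos t$. For small $\varepsilon$, each swing is about $e^\pi\approx23$ times the previous one. Nearby zeros persist under the irreducible perturbation used in Theorem 4.4.

The example also tests (4.1). As $\varepsilon\to0$,
$$
\frac{G(1-p)}{G(1)}\to\frac{1+p^2}{(1-p)^3},\qquad\text{whereas}\qquad H_2(p)=\frac{(1+p)^2}{(1-p)^3}.
$$
So for $r=2$, inequality (4.1) is within a factor of two of optimal for every $p$.

The cone $\mathcal S^2_+$ is isomorphic to $\mathcal L^3_+$, so the example gives $\Gamma(\mathcal L^3_+)\ge\pi$. By Corollary 4.3, no admissible Lorentz cone-invariant system of any order reaches a swing index of $10$.

## 8. Conclusion

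One sensor need not stop oscillatory zero-dynamics attacks on a stable SISO cone-invariant system, but the geometry of the cone limits their growth per swing. On symmetric cones the logarithm of this growth is at most $4r+5r^{1/3}$, where $r$ is the rank. Covariance systems attain the leading term, even with irreducible dynamics and coordinate actuators and sensors. On general proper cones, a uniform limit exists exactly when large approximate orthants are absent.

We have not determined whether the square in Theorem 6.2 is necessary, and attacks through several actuators are not covered.
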